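# The Minimum Concave Cost Network Flow Problem with a Fixed Number of Sources and Nonlinear Arcs on One Face

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the uncapacitated Minimum Concave Cost Network Flow Problem with a fixed number of sources is solvable in strongly polynomial time, for any number $k$ of nonlinear arcs, if the network is planar and these arcs lie on the boundary of one face. The sinks may be placed anywhere, and the nonlinear costs are arbitrary nondecreasing concave functions known only through evaluations. The result holds more generally when the nonlinear arcs are *coherent*, i.e. can be reoriented so that no cycle traverses two of them in opposite directions. For each network with coherent nonlinear arcs, whatever its number of sources, we also identify a number $P$ such that our algorithm makes at most $P$ times a polynomial number of evaluations, while every deterministic algorithm needs at least $P-k-1$ in the worst case.

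**Key words:** Minimum concave cost network flow, planar network, strongly polynomial algorithm, submodular function, secant approximation.

## 1. Introduction

The Minimum Concave Cost Network Flow Problem (MCCNFP) is the basic model of transportation with economies of scale. We consider it in the following form.

Let $G$ be a connected directed graph with uncapacitated arcs $a_1,\dots,a_n$. Each node $j$ has a demand $d_j$. There are $h$ *sources* ($d_j<0$) and $m$ *sinks* ($d_j>0$), and the total supply $s>0$ equals the total demand. Let $X\subset R^n_+$ be the set of feasible flows, assumed nonempty. As in [20], the arcs $a_1,\dots,a_k$ are called *black* and the others *white*. A white arc has a unit cost $c_i\ge0$. A black arc has a nondecreasing concave cost $g_i:R_+\to R_+$ with $g_i(0)=0$, which may jump at $0$ and is accessible only through evaluations. The problem is

$$\text{minimize}\quad g(x)=\sum_{i\le k}g_i(x_i)+\sum_{i>k}c_ix_i\qquad\text{s.t.}\quad x\in X. \tag{1}$$

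Its optimal value $g^*$ is attained at an extreme flow. The support of an extreme flow is a forest, so each component of the flow lies in $[0,s]$ and is a sum of some of the $d_j$.

The problem is NP-hard, and its polynomially solvable cases mostly restrict the terminals or the nonlinear arcs. Erickson, Monma and Veinott [4] solve it when the number of sources and sinks is fixed. In planar networks they need only that the sources and sinks lie on a fixed number of faces. Further cases are known for grids, under restrictions on the rows, capacities or terminals ([1], [11]). Tuy, Ghannadan, Migdalas and Värbrand [20] allow arbitrary sinks and give a strongly polynomial algorithm for fixed $h$ and $k$. It examines on the order of $m^{h+k-1}$ cells of a parametric transportation problem.

For terminals, then, a restriction on their number can be replaced by one on their position. It is natural to ask whether the same is true of the nonlinear arcs. The aim of this paper is to show that it is for one face: *if $h$ is fixed, $G$ is planar and the black arcs lie on the boundary of one face, then (1) is solvable in strongly polynomial time, with no bound on $k$.* The algorithm makes $O(k^4m^{h+5})$ evaluations. The proof uses only the coherence of the black arcs, so it also covers some nonplanar networks.

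Known techniques give weaker conclusions in this setting. Writing flows as differences of face potentials [10] turns the black costs into functions of single variables. For integer demands, the minimum cut constructions of Hochbaum [12] and Ishikawa [13] then solve the problem in time polynomial in $n$ and $s$, which is only pseudopolynomial. Replacing the costs by piecewise linear functions chosen in advance [15] gives only approximate solutions. Enumerating candidate flows also fails, since one black arc may have $2^k$ candidate flow values even when $h=1$.

Our starting point is the theory of complementary arcs of Gale and Politof [7] and Granot and Veinott [8] (see also [16]). Combined with submodular function minimization, it settles the case of explicit piecewise linear costs rather directly. Han, Gómez and Pang [9] use submodularity in a related way for problems with indicator variables. Our main contribution is the passage to arbitrary concave costs. We refine secant underestimators, in the spirit of Falk and Soland [5] but without branching, and show that a suitable refinement rule reaches the *exact* optimum in a strongly polynomial number of rounds.

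The paper is organized as follows. Section 2 introduces coherent arcs. Section 3 defines the number $P$ and bounds it. Section 4 treats piecewise linear costs. Section 5 presents the general algorithm and an application to capacitated lot sizing. Section 6 proves the lower bound, and Section 7 contains some open questions.

## 2. Coherent Arcs

By a *cycle* we mean a simple cycle of the underlying undirected graph with a direction of traversal. We identify it with its signed incidence vector $z\in\{0,\pm1\}^n$. The difference of two feasible flows has a *conformal decomposition*: it is a positive combination of cycles whose nonzero entries agree in sign with those of the difference. For $x\in R^n$ let $u(x)=(x_1,\dots,x_k)$ be its *black part*.

Given signs $\sigma_1,\dots,\sigma_k\in\{\pm1\}$, order $R^k$ by

$$u\preceq u'\iff \sigma_iu_i\le\sigma_iu'_i\quad(i=1,\dots,k),$$

and denote the corresponding lattice operations by $\wedge$ and $\vee$. The black arcs are *coherent* if the signs can be chosen so that

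$$u(z)\succeq0\quad\text{or}\quad u(z)\preceq0\qquad\text{for every cycle }z. \tag{2}$$

Up to reorientation, this is a series arc set in the sense of [16]. When the signs exist they are easy to find, since the relative sign of two black arcs in a 2-connected component can be read from any cycle through both.

PROPOSITION 1. *If $G$ is planar and all black arcs lie on the boundary of one face, then they are coherent.*

*Proof.* Put $\sigma_i=1$ if the face lies to the left of $a_i$, and $\sigma_i=-1$ otherwise. The face lies entirely on one side of any cycle $z$. If this is the left side then $u(z)\succeq0$, and otherwise $u(z)\preceq0$. □

From now on the black arcs are assumed coherent. For a *price vector* $\lambda\in R^k_+$ define

$$c_\lambda(x)=\sum_{i\le k}\lambda_ix_i+\sum_{i>k}c_ix_i,\qquad D(\lambda)=\min_{x\in X}c_\lambda(x).$$

A flow attaining this minimum is *$\lambda$-optimal*. The following facts are essentially those of [7] and [8]. We include the short proofs.

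PROPOSITION 2.

(i) *For $x,y\in X$ there are $x',y'\in X$ with $x'+y'=x+y$, $u(x')=u(x)\wedge u(y)$ and $u(y')=u(x)\vee u(y)$. In particular, $g(x')+g(y')=g(x)+g(y)$.*

(ii) *$D(\lambda\vee\mu)+D(\lambda\wedge\mu)\le D(\lambda)+D(\mu)$ for all price vectors $\lambda,\mu$.*

(iii) *If $\lambda\preceq\lambda'\preceq\lambda''$, then a flow that is $\lambda$-optimal and $\lambda''$-optimal is also $\lambda'$-optimal.*

*Proof.* (i) Decompose $y-x$ conformally. Let $w^+$ be the sum of the terms whose cycle satisfies $u(z)\succeq0$, and let $w^-$ be the sum of the others. Put $y'=x+w^+$ and $x'=x+w^-$. Their $i$-th components lie between $x_i$ and $y_i$, so both are feasible. By (2), all terms using a black arc $a_i$ belong to $w^+$ if $\sigma_i(y_i-x_i)>0$, and to $w^-$ if $\sigma_i(y_i-x_i)<0$. This gives the stated black parts. The total cost is unchanged because the black values are at most interchanged and the white costs are linear.

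(ii) Apply (i) to a $\lambda$-optimal $x$ and a $\mu$-optimal $y$. Then

$$c_{\lambda\vee\mu}(x')+c_{\lambda\wedge\mu}(y')\le c_\lambda(x)+c_\mu(y),$$

since on the left the larger of $\sigma_i\lambda_i,\sigma_i\mu_i$ is always multiplied by the smaller of $\sigma_ix_i,\sigma_iy_i$.

(iii) A feasible flow $x$ is $\lambda$-optimal exactly when $c_\lambda(z)\ge0$ for every cycle $z$ that is a feasible direction at $x$. By (2), $c_{\lambda'}(z)$ lies between $c_\lambda(z)$ and $c_{\lambda''}(z)$. □

*Remark.* An arc $(v,v')$ of capacity $q$ can be replaced by uncapacitated arcs $(v,w)$, $(w',w)$, $(w',v')$, where $w$ is a new sink of demand $q$ and $w'$ a new source of supply $q$. The first arc inherits the cost and the other two are free. This only subdivides the underlying edge, so it preserves coherence and the number of cycles. All our results therefore apply to capacitated networks, with each finite capacity counted as one more source and one more sink.

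## 3. Sweeps

A price vector is *regular* if it is strictly positive and all its optimal flows have the same black part. For strictly positive prices, a directed cycle of cost zero contains no black arc, so regularity can be tested on the finitely many extreme flows. Hence every strictly positive vector outside finitely many hyperplanes is regular. Moreover, the regular vectors form an open set on which the optimal black part is locally constant.

A *sweep* of length $J$ is a sequence $\lambda^1\preceq\dots\preceq\lambda^J$ of regular price vectors whose optimal black parts are pairwise distinct. Let $P$ be the greatest length of a sweep. It depends on the network, the demands and the white costs, but not on the functions $g_i$.

PROPOSITION 3. *Every finite $\preceq$-monotone sequence of price vectors can be cut into at most $P$ consecutive blocks so that the vectors of each block have a common optimal flow.*

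*Proof.* Add the same small positive vector to all members of the sequence. Choose it so that all become regular, and so that an extreme flow optimal for a perturbed member is optimal for the original one. Two perturbed members with the same optimal black part have the same optimal flows, namely the flows of least white cost with that black part. By Proposition 2(iii), these flows are also optimal for all members in between. So the members with a given optimal black part form a consecutive block. Taking one member from each block gives a sweep. □

The next proof uses the monotone motion of shortest paths, a phenomenon also exploited in [14].

PROPOSITION 4. *We have $P\le(khm+1)(hm)^h$. Also $P\le\nu+1$, where $\nu$ is the number of cycles of $G$, counted without direction.*

*Proof.* Take a sweep $\lambda^1,\dots,\lambda^J$ and interpolate it linearly to a monotone path $\lambda(\theta)$, $1\le\theta\le J$. For a small positive vector $\varepsilon\in R^n$ put

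$$C_\theta(x)=c_{\lambda(\theta)}(x)+\varepsilon\cdot x .$$

By (2), $C_\theta(z)$ is monotone in $\theta$ for every cycle $z$. We choose $\varepsilon$ so that:

(a) for integer $j$, every flow minimizing $C_j$ is $\lambda^j$-optimal;

(b) for integer $j$, no cycle has $C_j(z)=0$;

(c) for every $\theta$, at most one pair $\pm z$ of cycles has $C_\theta(z)=0$.

Condition (a) holds for all small $\varepsilon$, and (b) excludes finitely many hyperplanes. So does (c). Indeed, on $[j,j+1]$ we have $C_\theta(z)=\varepsilon\cdot z+A_z+B_z\theta$. If two linearly independent cycles $z,z'$ have cost zero at the same $\theta$, then $B_z,B_{z'}\ne0$ by (b), and eliminating $\theta$ gives a nontrivial affine equation in $\varepsilon$.

By (b) and monotonicity, the cost of a cycle vanishes for at most one $\theta$, and it changes sign there.

Call $\theta$ *critical* if $C_\theta$ has more than one optimal flow. All cycles in a conformal decomposition of the difference of two optimal flows have cost zero. By (c), this difference is a multiple of a single cycle $z(\theta)$, and $\pm z(\theta)$ determines $\theta$. There are thus at most $\nu$ critical values. Between them the optimal flow is constant, so by (a) there are at least $J-1$. This proves the second bound.

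For the first bound, consider a source $F$ and a sink $W$ reachable from it. Call $\theta$ a *switch* if there is more than one shortest directed path from $F$ to $W$. Identify paths with their incidence vectors. The argument just given, applied to a unit flow, shows that any two shortest paths differ by the zero-cost cycle. Since the cost of this cycle changes sign, the shortest path $\Gamma$ just before $\theta$ differs from the shortest path $\Gamma'$ just after $\theta$.

The cycle $z=\Gamma'-\Gamma$ passes from positive to negative cost while $\lambda(\theta)$ increases. Hence $u(z)\preceq0$ and $u(z)\neq0$. So the integer $\sum_{i\le k}\sigma_i\Gamma_i$, which has only $k+1$ possible values, decreases at each switch. All pairs $(F,W)$ together therefore have at most $khm$ switches. Deleting them from $[1,J]$ leaves at most $khm+1$ intervals, in each of which all shortest paths $\Gamma_{FW}$ are unique and constant.

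Fix one of these intervals. Since all arc costs are positive, the optimal flows are exactly the flows

$$My=\sum y_{FW}\Gamma_{FW},$$

where $y$ is optimal for the transportation problem with costs $C_\theta(\Gamma_{FW})$. The linear map $M$ is the same throughout the interval.

If $\theta$ is critical, there are optimal $y,y'$ with $My\ne My'$. A conformal decomposition of $y'-y$ then contains a cycle $\zeta$ of the bipartite source–sink graph with $M\zeta\ne0$. A small step from $y$ along $\zeta$ preserves optimality, so $M\zeta$ is a multiple of $z(\theta)$. Thus $\zeta$ determines $\theta$ within the interval.

The bipartite graph has at most $\sum_{q=2}^h(hm)^q/(2q)<(hm)^h$ cycles, counted without direction. Therefore

$$J-1\le khm+(khm+1)\big((hm)^h-1\big),$$

which is the first bound. □

*Remark.* The number of flows that are optimal for *some* prices can be far larger than $P$. Let a black path $v_0v_1\dots v_k$ and a white path $v_0w_1\dots w_k$ with unit arc costs leave a single source $v_0$. Between them place sinks of demands $2^j$, $j=1,\dots,k$, the $j$-th reached by free arcs from $v_j$ and $w_j$. The black arcs lie on the outer face. Positive prices can give $\lambda_1+\dots+\lambda_j=j\pm\frac14$ with any choice of signs. So there are $2^k$ uniquely optimal flows, all with different values on $a_1$, whereas $P=O(k^3)$.

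## 4. Algorithm for Piecewise Linear Costs

Suppose that the black costs are given explicitly as

$$g_i(t)=\min\{f_i(p)+pt:\ p\in\Lambda_i\}, \tag{3}$$

where $\Lambda_i\subset R_+$ is finite. Put $\Lambda=\Lambda_1\times\dots\times\Lambda_k$. Interchanging the two minimizations gives

$$g^*=\min_{\lambda\in\Lambda}H(\lambda),\qquad H(\lambda)=\sum_{i\le k}f_i(\lambda_i)+D(\lambda). \tag{4}$$

ALGORITHM 1.

(1) Find a minimizer $\lambda$ of $H$ on $\Lambda$ by submodular function minimization.

(2) Return a $\lambda$-optimal extreme flow.

THEOREM 1. *For coherent black arcs with costs (3), and any number of sources, Algorithm 1 finds an optimal extreme flow in time strongly polynomial in $n$ and $\sum_i|\Lambda_i|$.*

*Proof.* Identify $\lambda\in\Lambda$ with the set $\{(i,p):p\in\Lambda_i,\ \sigma_ip\le\sigma_i\lambda_i\}$. These sets are closed under union and intersection, and by Proposition 2(ii) $H$ is submodular on them. A submodular function on such a family can be minimized with a number of operations and function values polynomial in the size of the ground set [18]. Each value of $H$ requires one linear minimum cost flow, which can be found in strongly polynomial time [19]. The returned flow costs at most $H(\lambda)=g^*$. □

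## 5. Algorithm for General Concave Costs

For each black arc we keep a finite set $S_i\subset[0,s]$ of interpolation points and a set $Q_i\subset S_i$ of recorded flow values. Let $\hat g_i$ be the piecewise linear interpolant of $g_i$ on $S_i$, with its last piece extended beyond $s$. It has the form (3), and $\hat g_i\le g_i$ on $[0,s]$.

ALGORITHM 2. Start with $S_i=\{0,s\}$ and $Q_i=\emptyset$ for all $i$, and repeat the following round.

(1) Use Algorithm 1 to find an extreme flow $x$ that is optimal for the costs $\hat g_1,\dots,\hat g_k$.

(2) Choose $i$ maximizing the error $g_i(x_i)-\hat g_i(x_i)$. If this error is zero, return $x$ and stop. Otherwise put $t=x_i$.

(3) Scan the distances $|t-t'|$, $t'\in Q_i$, in increasing order. Select the first, and thereafter each one that is at least twice the last selected.

(4) Record $t$ in $Q_i$. Add to $S_i$ the point $t$ and, for each selected $\delta$, those of the points $t\pm2\delta$ that lie in $[0,s]$.

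The points $t\pm2\delta$ prevent successive flow values from drifting in many small steps.

Let $L$ be the greatest length of a *doubling sequence*, that is, a sequence of positive numbers of the form $\sum_jy_jd_j$ with $y_j\in\{0,\pm1\}$, each at least twice its predecessor. By a lemma of Goemans (see Radzik [17]), such a sequence formed from $q$ given real numbers has length $O(q\log q)$. Hence

$$L=O\big((h+m)\log(h+m)\big).$$

Note that the difference of two recorded values is always of the form $\sum_jy_jd_j$.

THEOREM 2. *For coherent black arcs, Algorithm 2 solves (1) with $O(k^2L^2(k+L)P)$ evaluations of the functions $g_i$ and a number of elementary operations polynomial in $n$ and $P$. For fixed $h$ it is therefore strongly polynomial and makes $O(k^4m^{h+5})$ evaluations. This applies in particular when $G$ is planar and the black arcs lie on the boundary of one face.*

For the proof we need two propositions. For $\alpha\le t\le\beta$ let

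$$e_i(\alpha,t,\beta)=g_i(t)-\frac{(\beta-t)g_i(\alpha)+(t-\alpha)g_i(\beta)}{\beta-\alpha}$$

be the height of $g_i$ above its chord, with $e_i=0$ if $\alpha=\beta$. By concavity, it does not decrease when $[\alpha,\beta]$ is enlarged. The first proposition shows that a few long chords give lower bounds on the excess cost of any given flows.

PROPOSITION 5. *Let the costs have the form (3). Fix a black arc $a_i$, and let $x^1,\dots,x^N\in X$ have distinct values $t_1,\dots,t_N$ on it. These values can be partitioned into at most $2P$ classes so that*

$$g(x^j)-g^*\ge e_i(\alpha,t_j,\beta)\qquad(j=1,\dots,N), \tag{5}$$

*where $\alpha$ and $\beta$ are the least and greatest elements of the class of $t_j$.*

*Proof.* Reversing all signs does not change $P$, so assume $\sigma_i=1$. Number the flows so that $t_1<\dots<t_N$. Replace each $x^j$ by a cheapest feasible flow with value $t_j$ on $a_i$. Such a flow exists by (3), and the replacement does not increase the left side of (5).

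Now apply Proposition 2(i) to $x^j$ and $x^{j+1}$, successively for $j=1,\dots,N-1$. The two resulting flows have values $t_j$ and $t_{j+1}$ on $a_i$ and the same total cost as before, so both are cheapest for their values. Replace $x^{j+1}$ by the one with black part $u(x^j)\vee u(x^{j+1})$. In the end,

$$u(x^1)\preceq\dots\preceq u(x^N).$$

Let $\lambda^j_l$ be the right derivative of $g_l$ at $x^j_l$. By concavity, $\lambda^1\succeq\dots\succeq\lambda^N$. Cut this sequence into at most $P$ blocks by Proposition 3, and consider a block $\lambda^p,\dots,\lambda^q$ with common optimal flow $v$.

Let $p\le j\le q$ and $\mu\in\{\lambda^p_i,\lambda^q_i\}$. Obtain $\lambda$ from $\lambda^j$ by replacing its $i$-th coordinate with $\mu$. Then $\lambda^q\preceq\lambda\preceq\lambda^p$, so $c_\lambda(x^j)\ge c_\lambda(v)$ by Proposition 2(iii). For every other black arc $a_l$, concavity gives

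$$g_l(x^j_l)-g_l(v_l)\ge\lambda_l(x^j_l-v_l).$$

Combining these inequalities, we obtain

$$g(x^j)-g^*\ \ge\ g(x^j)-g(v)\ \ge\ \varphi(t_j),\qquad\text{where }\ \varphi(t)=g_i(t)-g_i(v_i)-\mu(t-v_i). \tag{6}$$

Split the values of the block into two classes.

- For the values $t_j\ge v_i$, take $\mu=\lambda^q_i$. Then $\varphi$ is nondecreasing on $[0,t_q]$, hence nonnegative on $[v_i,t_q]$.
- For the values $t_j<v_i$, take $\mu=\lambda^p_i$. Then $\varphi$ is nonincreasing on $[t_p,\infty)$, hence nonnegative on $[t_p,v_i]$.

In both cases $\varphi$ is nonnegative at the extreme elements $\alpha,\beta$ of the class. Since $\varphi-g_i$ is affine, it follows that $\varphi(t_j)\ge e_i(\alpha,t_j,\beta)$. Together with (6), this proves (5). □

PROPOSITION 6. *Algorithm 2 returns an optimal flow after $O(k^2L^2P)$ rounds.*

*Proof.* Let $\hat g$ be the total cost with each $g_i$ replaced by $\hat g_i$. It underestimates $g$ on extreme flows, so the flow $x$ of any round satisfies $\hat g(x)\le g^*$. If the algorithm stops, then $g(x)=\hat g(x)$ and $x$ is optimal. Otherwise $t\notin S_i$. Writing $t^-<t<t^+$ for the neighbours of $t$ in $S_i$ at the start of the round, we have

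$$g(x)-g^*\le g(x)-\hat g(x)\le k\,e_i(t^-,t,t^+),\qquad e_i(t^-,t,t^+)>0. \tag{7}$$

Each such round records a new component of an extreme flow, so the algorithm is finite. Its run is unchanged if each $g_i$ is replaced by its interpolant on all points at which its value was used. To count rounds, we may therefore assume that the costs have the form (3).

Fix $i$ and apply Proposition 5 to the flows of the rounds that record a value in $Q_i$. Consider one class, with extreme elements $\alpha,\beta$, and a value $t$ of this class with $\alpha<t<\beta$. We claim that

$$t-t^->\frac{t-\alpha}{2k}\qquad\text{or}\qquad t^+-t>\frac{\beta-t}{2k}. \tag{8}$$

Otherwise the points $\alpha'=t-2k(t-t^-)$ and $\beta'=t+2k(t^+-t)$ lie in $[\alpha,\beta]$. By concavity,

$$g_i(t)-g_i(\alpha')\ge2k\big(g_i(t)-g_i(t^-)\big),\qquad g_i(t)-g_i(\beta')\ge2k\big(g_i(t)-g_i(t^+)\big).$$

Since $t$ divides $[\alpha',\beta']$ and $[t^-,t^+]$ in the same ratio, this yields

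$$e_i(\alpha,t,\beta)\ge e_i(\alpha',t,\beta')\ge2k\,e_i(t^-,t,t^+),$$

contradicting (5) and (7). This proves (8).

We now count the values that satisfy the first alternative in (8). Group them by the integer $j$ with $2^j\le t-\alpha<2^{j+1}$. At most $2L$ groups are nonempty, because choosing one number $t-\alpha$ from every second nonempty group gives a doubling sequence. Cut the range of group $j$ into $4k$ half-open windows of length $w=2^j/(4k)$. For each value $t$ in such a window, (8) gives $t^-<t-2w$. Thus

$$t-2w>0,\quad\text{and } S_i\cap[t-2w,\,t]=\emptyset\ \text{ just before } t \text{ is recorded}. \tag{9}$$

Let $\tau_1,\dots,\tau_N$ be the values under consideration in one window, in the order of recording. Earlier ones belong to $S_i$ and lie within $w$ of later ones, so (9) gives $\tau_1>\dots>\tau_N$.

Let $l\ge3$ and put $\delta=\tau_1-\tau_{l-1}<w$. When $\tau_{l-1}$ was recorded, $\delta$ was among the scanned distances, so some $\delta^*$ with $\delta/2<\delta^*\le\delta$ was selected. The point $\tau_{l-1}-2\delta^*$ exceeds $\tau_l-2w>0$, and so it was added to $S_i$. By (9) it must exceed $\tau_l$. Hence

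$$\tau_1-\tau_l>\delta+2\delta^*>2(\tau_1-\tau_{l-1}).$$

The numbers $\tau_1-\tau_2,\dots,\tau_1-\tau_N$ thus form a doubling sequence, and $N\le L+1$.

So at most $8kL(L+1)$ values of the class satisfy the first alternative. The second is symmetric, with distances measured from $\beta$ and the points $t+2\delta$ in place of $t-2\delta$. A class therefore has at most $2+16kL(L+1)$ elements. There are at most $2P$ classes for each of the $k$ black arcs, and the bound follows. □

*Proof of Theorem 2.* The distances selected in a round form a doubling sequence. A round therefore adds at most $2L+1$ interpolation points and needs at most $k+2L$ evaluations. Proposition 6 gives the stated number of evaluations. It also shows that each call of Algorithm 1 involves $O(k^2L^3P)$ linear pieces, so Theorem 1 gives the bound on operations.

Every interpolation point is a combination of the $d_j$ with integer coefficients of absolute value at most $3$. Every linear piece is computed from two such points and two function values. Hence, for rational data, the numbers passed to Algorithm 1 have size polynomial in that of the input and the function values.

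Finally, for fixed $h$ Proposition 4 gives $P=O(km^{h+1})$, and Proposition 1 covers the planar case. □

The algorithm does not need to know $P$, and $P$ may be small even when $h$ is large. As an example, consider single-item lot sizing without backlogging. With time-varying production capacities it is NP-hard when the production costs are concave [6]. Concave holding costs turn out to be tractable.

COROLLARY. *Single-item lot sizing without backlogging, with arbitrary time-varying capacities on production and stock, is solvable in strongly polynomial time if the production costs are explicit nondecreasing convex piecewise linear functions and the holding costs are nondecreasing concave functions given by evaluations.*

*Proof.* Join a source to the node of each period by one capacitated white arc for each piece of its production cost, say $N$ arcs in all. The stock arcs form a black path through the period nodes and lie on the outer face. Each cycle passes through the source and is determined by two of the $N$ white arcs. Eliminating the capacities as in Section 2 does not change the number of cycles, so $P\le\binom N2+1$ by Proposition 4. Theorem 2 now applies. □

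## 6. A Lower Bound on the Number of Evaluations

The factor $P$ in Theorem 2 is needed on every individual network, apart from polynomial terms.

THEOREM 3. *Fix a network with coherent black arcs, together with its demands and white costs. Every deterministic algorithm that solves (1) for all nondecreasing concave $g_1,\dots,g_k$ makes at least $P-k-1$ evaluations for some choice of these functions.*

*Proof.* We first construct costs for which all flows of a longest sweep are optimal simultaneously. Let the sweep be $\lambda^1\preceq\dots\preceq\lambda^P$, with optimal flows $x^1,\dots,x^P$. For small $\varepsilon>0$, the flow $x^j$ is also optimal for the two price vectors

$$\mu^{2j-1}=\lambda^j+(2j-1)\varepsilon\sigma,\qquad\mu^{2j}=\lambda^j+2j\varepsilon\sigma.$$

Each sequence $\sigma_i\mu^1_i,\dots,\sigma_i\mu^{2P}_i$ is strictly increasing. Put $\Lambda_i=\{\mu^1_i,\dots,\mu^{2P}_i\}$. Changing one coordinate at a time, extend $\mu^1,\dots,\mu^{2P}$ to a maximal chain $\omega^0\prec\omega^1\prec\dots$ of $\Lambda$.

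Each move of a coordinate $i$ to the next element of $\Lambda_i$ occurs exactly once along this chain. We may therefore choose the increments of functions $f_i:\Lambda_i\to R$ so that the function $H$ of (4) is constant on the chain. Normalize them by $\min f_i=0$, and define $g_i$ by (3).

The constant is the minimum of $H$, by the argument behind the greedy algorithm of Edmonds [3]. Indeed, for $\lambda\in\Lambda$ the vectors $\lambda\wedge\omega^l$ run from $\omega^0$ to $\lambda$. Whenever $\lambda\wedge\omega^l\ne\lambda\wedge\omega^{l-1}$, we have $(\lambda\wedge\omega^l)\vee\omega^{l-1}=\omega^l$, and submodularity gives

$$H(\lambda\wedge\omega^l)-H(\lambda\wedge\omega^{l-1})\ge H(\omega^l)-H(\omega^{l-1})=0.$$

Hence $H(\lambda)\ge H(\omega^0)$. For $\mu\in\{\mu^{2j-1},\mu^{2j}\}$ it follows that

$$g(x^j)\le\sum_{i\le k}f_i(\mu_i)+c_\mu(x^j)=H(\mu)=g^*.$$

So every $x^j$ is optimal, and two distinct slopes $\mu_i^{2j-1},\mu_i^{2j}$ attain the minimum in (3) at $t=x^j_i$. In particular, $g_i$ has a kink at $x_i^j$ whenever $x_i^j>0$.

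These slopes are strictly monotone in $j$, so $x^j_i$ is monotone in $j$ for each $i\le k$. As the black parts are distinct, there are at least $k+P-1$ distinct pairs $(i,x^j_i)$.

Run the algorithm on these costs, and let $x$ be its answer. Discard the pairs of the form $(i,0)$ or $(i,x_i)$. At least $P-k-1$ pairs remain. If the algorithm made fewer evaluations than this, then some remaining pair $(i,x^j_i)$ was not evaluated.

Replace $g_i$ by its chord on a small interval around $x^j_i$ that contains neither $0$, nor $x_i$, nor any point at which $g_i$ was evaluated. The new function is nondecreasing and concave. The algorithm receives the same answers and returns $x$ again, at cost $g^*$. But $x^j$ now costs less than $g^*$, a contradiction. □

*Remarks.* (i) The bound on $h$ cannot simply be dropped from the strong polynomiality statement. A single black arc is always coherent. Placing it in parallel with one of Zadeh's networks [21], whose parametric cost has exponentially many breakpoints [2], makes $P$ superpolynomial in $n$. Theorem 3 then excludes a polynomial number of evaluations.

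(ii) It is not enough that every black arc have an *endpoint* on a common face, as the usual subset sum reduction shows. Take two sources, the first of supply $B$, and join both to sinks of demands $b_1,\dots,b_m$. Give the arcs from the first source the costs $\min\{2t,b_j\}$, and those from the second unit cost. This network is planar, and all its black arcs share a node. Serving sink $j$ with $t$ units from the first source costs $b_j+\min\{t,b_j-t\}$. The optimal value is therefore $\sum_jb_j$ exactly when some of the $b_j$ add up to $B$.

## 7. Conclusion

We have shown that the uncapacitated MCCNFP with a fixed number of sources remains strongly polynomially solvable with arbitrarily many nonlinear arcs, provided these arcs are coherent. For such arcs, the number of evaluations is governed by the length of a longest sweep, which can be exponentially smaller than the number of candidate flows. The degree of our running time bound is high, and we have not tried to optimize it.

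Our theorem does not contain that of [20], which allows a fixed number of nonlinear arcs in arbitrary position. One can add a fixed number of noncoherent arcs of $G$ with explicit piecewise linear concave costs, by trying each combination of their pieces and treating them as white. We do not know whether this is possible when the additional costs are given only by evaluations. Nor do we know whether, for fixed $h$, the problem is polynomially solvable when the black arcs lie on two faces of a planar network.
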